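\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp generalization bounds for zero-shot causal learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-shot causal model is trained on $n$ interventions with $m$ recipients each, and is tested on a new intervention. Nilforoshan et al.\ (2023) bound its excess loss in terms of a Rademacher complexity $R$ of all $nm$ samples, a smoothness parameter $\beta$ and a Poincar\'e constant $C$. We show that this bound fails, for every estimator, and we find the optimal one. Under the same assumptions, with noise bounded by a constant and $R\ge(nm)^{-1/2}$, the minimax excess loss at confidence $1-\delta$ has order
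\[
R+\min\{\sqrt m\,R,\ \sqrt{C\beta^2}\}+\log(1/\delta)/n .
\]
The upper bound is a case of an oracle inequality that needs no smoothness. In it, the cost of a new intervention is $\inf_a\{a\sqrt m\,R+\E(|Z|-a)_+^2\}$, where $Z$ is the part of the effect that varies across interventions. This cost is unavoidable for every law of $|Z|$ on $[0,1/2]$. For a finite class $\ff$ and Lipschitz effects, the same estimator has the fast rate $(1/m+C\beta^2\log^2 n)\log|\ff|/n+\log(1/\delta)/n$, up to an additive $\log\log m/n$. The estimator learns clipped contrasts between pairs of interventions. Empirical risk minimization does not attain these rates.
\end{abstract}

\section{Introduction}
A model that predicts how a patient will respond to a new drug has to learn from the recipients of other drugs. Its training data have two sizes: the number $n$ of interventions and the number $m$ of recipients of each. In medical records, $m$ can exceed $n$ by orders of magnitude. It therefore matters whether the error on a new drug is governed by $n$ or by $nm$.

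Nilforoshan et al.~\cite{caml} formalized this problem as zero-shot causal learning. Their main theorem says that the complexity of the hypothesis class is paid at sample size $nm$. The number of interventions enters separately only through deviation terms, the largest of which is small when the hypotheses are smooth in the intervention.

However, recipients of one drug are not independent observations about other drugs. Unless the effects of different drugs are close, a rich class cannot be learned from few interventions, however many recipients each one has. The bound of~\cite{caml} has no term for this cost. This leaves open how large the cost is and how much smoothness can reduce it.

\textbf{Present work.} We determine this cost up to absolute constants. Our main result (Theorem~\ref{thm:main}) is an oracle inequality with leading constant one, valid for any bounded class and any effect function. It says that, for each $a\in[0,1]$, the data are as useful as $nm$ independent samples with noise level raised by $a\sqrt m$. The price is the part of the between-intervention variation that exceeds $a$, together with a confidence term $\log(1/\delta)/n$.

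Under a Poincar\'e inequality this gives explicit rates for three notions of smoothness (Corollary~\ref{cor:poincare}). We prove matching lower bounds against all estimators (Theorem~\ref{thm:lower}), and these also refute the bound of~\cite{caml}. Finally, we show that empirical risk minimization (ERM) can have constant excess loss on problems where our bound tends to zero (Proposition~\ref{prop:erm}).

\section{Related work}
We discuss the closest results here and the sources of our tools in Appendix~\ref{app:related}.

Bounds for meta-learning and domain generalization under two-stage sampling contain a task-level term and a within-task term~\cite{baxter,maurer,blanchard}. The task-level term is a complexity at sample size $n$, as in the endpoint $a=1$ of our inequality. For repeated measurements, Cai and Yuan~\cite{caiyuan} and Yan, Yao and Zhou~\cite{yan} obtain $1/n$ plus a rate at sample size $nm$. Their predictors have no task-level input, as in our endpoint $a=0$. Our inequality covers the range between these endpoints, where it can be polynomially smaller than both. We know of no earlier bound for general classes whose task-level term adapts to the between-task variation of the regression function in this way.

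Bubeck and Sellke~\cite{bubeck} and Munn et al.~\cite{munn} use isoperimetry or a Poincar\'e inequality to improve generalization bounds for smooth classes under i.i.d.\ sampling. Our fastest rates need smoothness only of the true effect, and none of the class.

\section{Background: the zero-shot generalization bound}
\label{sec:background}
We use the model of~\cite{caml}. Interventions $w^{(1)},\dots,w^{(n)}$ are i.i.d.\ from $P_W$. Individual features $x^{(j)}_i$, $i\le m$, are i.i.d.\ from $P_X$ and independent of the interventions. The labels are pseudo-outcomes
\[
y^{(j)}_i=\tau(w^{(j)},x^{(j)}_i)+\xi^{(j)}_i,\qquad \tau\in[0,1],\quad \E[\xi\mid w,x]=0,\quad|\xi|\le\epsilon .
\]
Given the interventions and features, the noise variables are independent, each with a law depending only on its own $(w,x)$. If individual effects are random given $(w,x)$, their randomness can be moved into $\xi$ by adding $1$ to $\epsilon$. We call an intervention with its $m$ samples a \emph{task}, and we put $B=1+\epsilon$.

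The class $\ff$ consists of $[0,1]$-valued functions of $(w,x)$. We take it countable to avoid questions of measurability. The loss is $L(f)=\|f-\tau\|^2$, with the norm of $L^2(P_W\otimes P_X)$. The excess loss is $\mathcal E(f)=L(f)-\inf_{\ff}L$; we do not assume $\tau\in\ff$. With independent uniform signs $\sigma_{ji}$, the zero-shot Rademacher complexity of~\cite{caml} is
\[
R_{nm}(\ff)=\frac1{nm}\,\E\sup_{f\in\ff}\sum_{j=1}^n\sum_{i=1}^m\sigma_{ji}f(w^{(j)},x^{(j)}_i).
\]

\begin{assumption}\label{as:P}
$\operatorname{Var}_{P_W}\varphi\le C\,\E\|\nabla\varphi\|_2^2$ for every locally Lipschitz $\varphi$.
\end{assumption}
\begin{assumption}\label{as:S}
Every $f\in\ff$ is locally Lipschitz in $w$, and $\E\|\nabla_wf\|_2^2\le\beta^2$.
\end{assumption}

Gradients are taken almost everywhere, as for the ReLU networks of~\cite{caml}. Write $R=R_{nm}(\ff)$, $\kappa=C\beta^2$ and $t=\log(1/\delta)$. Theorem~1 of~\cite{caml} states that, under these assumptions and with probability $1-\delta$, the ERM has excess loss at most
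\begin{equation}\label{eq:old}
8BR+8\sqrt{\frac{BRt}{n}}+\frac{2t}{3n}+B\sqrt{\frac{(32\kappa+2B^2/m)\,t}{n}} .
\end{equation}
Its proof symmetrizes with one independent sign per sample. That step requires the joint law to be preserved when a single sample is exchanged with its ghost copy. This fails because the samples of a task share $w^{(j)}$. Section~\ref{sec:lower} shows that the conclusion fails too.

\section{Learning from clipped contrasts}
\label{sec:method}
\begin{problem}[Optimal zero-shot excess loss]
\textbf{Given} $n,m,\delta$ and bounds on $R$ and $\kappa$, \textbf{find} the smallest excess loss that some estimator guarantees with probability $1-\delta$.
\end{problem}

\textbf{Overview.} For a function $f(w,x)$ put $\bar f(x)=\int f(w,x)\,dP_W(w)$. The effect splits as
\[
\tau(w,x)=\bar\tau(x)+Z(w,x).
\]
All samples are informative about the main effect $\bar\tau$, and only $Z$ requires many interventions. We estimate the two parts separately and limit the amplitude of the second.

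The estimator takes as input $\ff$ and a finite set $\A\subset[0,1]$ of candidate amplitudes. It does not use $P_W,P_X,C,\beta,\epsilon,R$ or $\delta$. Let $n\ge4$ and $k=\lfloor n/4\rfloor$. We form three disjoint groups of $2k$, $k$ and $k$ tasks.

Every fit uses \emph{Q-aggregation}~\cite{dai,lecue}. Given a class $\GG$ and $N$ labelled points with empirical mean $P_N$, it minimizes
\[
Q(\theta)=\tfrac12P_N(g_\theta-y)^2+\tfrac12\sum_g\theta(g)P_N(g-y)^2,\qquad g_\theta=\sum_g\theta(g)g,
\]
to accuracy $N^{-2}$ over finitely supported probability vectors $\theta$ on $\GG$. It returns $g_\theta$.

\subsection{Estimating contrasts}
Define the contrast $\partial f(w,w',x)=f(w,x)-f(w',x)$. Arrange the first group into $k$ pairs $(w,w')$. A sample $(x,y)$ of $w$ becomes the point $(w,w',x)$ with label $2y$. A sample $(x,y)$ of $w'$ becomes the point $(w,w',x)$ with label $-2y$. The regression function of the pooled points is $\partial\tau=\partial Z$, so the main effect cancels.

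For $a\in\A$ put $\alpha=\min\{4a,1\}$, and let $\clip_\alpha$ be the projection onto $[-\alpha,\alpha]$. Let $\hat U_a$ be the Q-aggregate of $\{\clip_\alpha\partial f:f\in\ff\}$ on these points.

\subsection{Estimating the main effect}
Call the interventions $w'_1,\dots,w'_k$ of the second group \emph{anchors}, and put $\tilde f(x)=\frac1k\sum_lf(w'_l,x)$. Let $\hat\phi$ be the Q-aggregate of $\{\tilde f:f\in\ff\}$ on the $km$ pairs $(x,y)$ of this group.

\subsection{Combining the estimates}
For $a\in\A$ let $\hat f_a$ be the projection onto $[0,1]$ of
\begin{equation}\label{eq:combine}
\hat\phi(x)+\frac1k\sum_{l=1}^k\hat U_a(w,w'_l,x).
\end{equation}
The output $\hat f$ is the Q-aggregate of $\{\hat f_a:a\in\A\}$ on the third group. The same anchors appear in both terms of~\eqref{eq:combine}, so that their sampling errors largely cancel.

\section{Theoretical analysis}
Throughout, $K$ and $c$ are positive absolute constants that may change from line to line. The variation of the effect across interventions enters through
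\[
T(a)=\E\,(|Z|-a)_+^2 .
\]

\begin{theorem}\label{thm:main}
Let $n\ge4$, $m\ge1$ and $0<\delta\le1/2$. For every $\ff$, $\tau$, $P_W$ and $P_X$, with probability at least $1-\delta$,
\[
\mathcal E(\hat f)\le K\min_{a\in\A}\Big\{(B+a\sqrt m)\,R_{nm}(\ff)+T(a)\Big\}+K\,\frac{B^2\log(|\A|/\delta)}{n}.
\]
The bound remains true after either or both of the following changes.
\begin{enumerate}
\item If $\ff$ is finite, $(B+a\sqrt m)R_{nm}(\ff)$ is replaced by $(B+a\sqrt m)^2\log|\ff|/(nm)$.
\item $T(0)$ is replaced by $\sup_{f\in\ff}\|f-\bar f\|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The set
\[
\A_m=\{0\}\cup\{2^{-l}:0\le l\le\lceil\log_2m\rceil\}
\]
attains the infimum over all $a\in[0,1]$ up to a factor of two. Indeed, rounding $a$ up to $\A_m$ at most doubles $B+a\sqrt m$ and does not increase $T$. This set has at most $\log_2m+3$ elements.

\begin{corollary}\label{cor:poincare}
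Let Assumption~\ref{as:P} hold, and put $\rho=\sqrt m\,R$. In each row of Table~\ref{tab:rates}, with probability at least $1-\delta$,
\[
\mathcal E(\hat f)\le K\Big(BR+\omega+\frac{B^2\log(|\A|/\delta)}n\Big).
\]
If $\ff$ is finite and $p=\log|\ff|/n$, then $BR+\omega$ may be replaced by $B^2p/m+\omega_{\rm fin}$.
\end{corollary}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
&Smoothness in $w$&$\A$&$\omega$&$\omega_{\rm fin}$\\
\midrule
(i)&Assumption~\ref{as:S}&$\{0,1\}$&$\min\{\rho,\sqrt\kappa\}$&$\min\{p,\sqrt\kappa\}$\\
(ii)&$\E\|\nabla_w\tau\|_2^2\le\beta^2$&$\{0,1\}$&$\min\{\rho,\kappa\}$&$\min\{p,\kappa\}$\\
(iii)&each $\tau(\cdot,x)$ is $\beta$-Lipschitz&$\A_m$&$\min\{\rho,\kappa,\sqrt\kappa\,\rho\log(e+\sqrt\kappa/\rho)\}$&$\min\{p,\kappa,\kappa p\log^2(e+1/p)\}$\\
\bottomrule
\end{tabular}
\caption{The cost of a new intervention, with $\kappa=C\beta^2$. Row (i) has exactly the assumptions of~\cite{caml}. Rows (ii) and (iii) put no smoothness condition on $\ff$.}
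\label{tab:rates}
\end{table}

The finite-class bound extends to classes with a sup-norm $\eta$-net. Running the estimator on the net adds at most $2\eta$ to the excess loss. For a class with $D$ bounded parameters and a Lipschitz parametrization, $\log|\ff|$ then becomes $O(D\log n)$.

\section{Lower bounds}
\label{sec:lower}
A \emph{hard family} consists of known distributions $P_W,P_X$, a known finite class $\ff$ and a finite set of effects $\tau$, observed without noise. We say that it \emph{forces} $\psi$ with probability $\pi$ if every estimator has $\mathcal E\ge c\psi$ with probability at least $\pi$ for some $\tau$ in the set. Estimators may be randomized and may take values outside $\ff$.

\begin{theorem}\label{thm:lower}
Fix $n,m\ge1$ and $R,\kappa\in(0,1]$, and put $\rho=\sqrt m\,R$. Each statement below holds for some hard family that satisfies Assumption~\ref{as:P}. In (a)--(d), $R_{nm}(\ff)\le R$.
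\begin{enumerate}
\item[(a)] For any prescribed law of $|Z|$ on $[0,1/2]$, the family forces $\inf_{a\in[0,1]}\{a\rho+T(a)\}$ with probability $1/2$.
\item[(b)] For each row of Table~\ref{tab:rates}, the family forces $\omega$ with probability $1/2$. It satisfies both the condition of that row and Assumption~\ref{as:S}, with $C\beta^2\le\kappa$. In row (ii), $\tau\in\ff$.
\item[(c)] The family forces $R$ with probability $1/2$. Here $\tau\in\ff$ and $\beta=0$.
\item[(d)] If $R\ge(nm)^{-1/2}$ and $e^{-n}\le\delta\le1/64$, the family forces $\log(1/\delta)/n$ with probability greater than $\delta$. Here Assumption~\ref{as:S} holds with $\beta=0$.
\item[(e)] Let $M\ge4$ and $p=\log M/n$. With $|\ff|\le M$, $\tau\in\ff$ and $C\beta^2\le\kappa$, the family forces $\min\{p,\kappa\}$ in row (ii), or $\kappa\min\{p,1\}$ in row (iii), with probability $3/8$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:erm}
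For all $n,m\ge1$ and $\kappa>0$ there is a noiseless problem with $\tau\equiv0$ and $R_{nm}(\ff)\le m^{-1/2}$ that satisfies Assumptions~\ref{as:P} and~\ref{as:S} with $C\beta^2\le\kappa$, and in which, with probability at least $1/2$, every empirical risk minimizer has excess loss at least $1/2$.
\end{proposition}

Both results are proved in Appendix~\ref{app:lower}.

\subsection{Key findings}
\emph{No estimator satisfies~\eqref{eq:old}.} Apply Theorem~\ref{thm:lower}(b) to row (ii) with $\kappa=1$ and $R=m^{-1/2}$. For all $n$ and $m$, the excess loss is at least an absolute constant with probability $1/2$. The expression~\eqref{eq:old} with $\delta=1/4$ tends to zero as $n,m\to\infty$. This example is noiseless and has $\tau\in\ff$.

\emph{The minimax rate under the assumptions of~\cite{caml}.} Let $n\ge4$, $\epsilon\le1$, $(nm)^{-1/2}\le R\le1$, $0<\kappa\le1$ and $e^{-n}\le\delta\le1/64$. Corollary~\ref{cor:poincare}(i) and Theorem~\ref{thm:lower}(b)--(d) show that the answer to Problem~1 has order
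\[
R+\min\{\sqrt m\,R,\sqrt\kappa\}+\frac{\log(1/\delta)}n .
\]

\emph{Smooth effects give more than~\eqref{eq:old} claimed.} Take $\epsilon\le1$. If $\omega=O(R)$, our bound is $O(R+\log(|\A|/\delta)/n)$, so the term $\sqrt{(\kappa+1/m)t/n}$ is absent. For a finite class in row (iii), the complexity term is at most of order $(1/m+\kappa\log^2n)\log|\ff|/n$. The variance $\kappa+1/m$ identified in~\cite{caml} thus appears, up to logarithms, in a $1/n$ rate instead of a $1/\sqrt n$ rate.

\emph{Intermediate amplitudes matter.} In row (iii), take $m=\sqrt n$, $R=(nm)^{-1/2}$ and $\kappa=n^{-1/2}$. The endpoints $a=0$ and $a=1$ both give $n^{-1/2}$. The optimal rate is $n^{-3/4}\log n$.

\emph{The estimator must change.} In Proposition~\ref{prop:erm} we have $Z=0$. Theorem~\ref{thm:main} with $\A=\{0,1\}$ therefore gives $O(m^{-1/2}+t/n)$, while ERM has constant excess loss.

\section{Conclusion}
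The cost of predicting the effect of a new intervention is a trade-off between the complexity $\sqrt m\,R$ and the tail of the between-intervention variation. Clipped contrasts attain the best trade-off without knowing either quantity.

\textbf{Limitations.} Our lower bounds are worst-case over classes with a given complexity, and they use intervention features whose dimension may grow with $n$. We do not claim that the dependence on large $\epsilon$ is optimal. In rows (ii) and (iii), the bounds in terms of $R$ match up to the additive term $\log(|\A|/\delta)/n$. For finite classes in row (iii), a factor $\log^2(e+1/p)$ also remains. As in~\cite{caml}, individual features are independent of the intervention and pseudo-outcomes are unbiased. We make no claim about computational cost.

\begin{thebibliography}{99}\small
\bibitem{bgl} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
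\bibitem{bbm} P.~Bartlett, O.~Bousquet, S.~Mendelson. Local Rademacher complexities. \emph{Ann. Statist.}, 2005.
\bibitem{baxter} J.~Baxter. A model of inductive bias learning. \emph{JAIR}, 2000.
\bibitem{blanchard} G.~Blanchard, A.~Deshmukh, \"U.~Dogan, G.~Lee, C.~Scott. Domain generalization by marginal transfer learning. \emph{JMLR}, 2021.
\bibitem{blm} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{bubeck} S.~Bubeck, M.~Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806.
\bibitem{caiyuan} T.~Cai, M.~Yuan. Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.}, 2011.
\bibitem{dai} D.~Dai, P.~Rigollet, T.~Zhang. Deviation optimal learning using greedy Q-aggregation. \emph{Ann. Statist.}, 2012.
\bibitem{honore} B.~Honor\'e, J.~Powell. Pairwise difference estimators of censored and truncated regression models. \emph{J. Econometrics}, 1994.
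\bibitem{kaddour} J.~Kaddour, Y.~Zhu, Q.~Liu, M.~Kusner, R.~Silva. Causal effect inference for structured treatments. \emph{NeurIPS}, 2021.
\bibitem{kanade} V.~Kanade, P.~Rebeschini, T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.
\bibitem{kish} L.~Kish. \emph{Survey Sampling}. Wiley, 1965.
\bibitem{kleinrio} T.~Klein, E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 2005.
\bibitem{lan} H.~Lan, V.~Syrgkanis. Causal Q-aggregation for CATE model selection. arXiv:2310.16945.
\bibitem{lecue} G.~Lecu\'e, P.~Rigollet. Optimal learning with Q-aggregation. \emph{Ann. Statist.}, 2014.
\bibitem{ledoux} M.~Ledoux. Concentration of measure and logarithmic Sobolev inequalities. \emph{S\'eminaire de Probabilit\'es XXXIII}, 1999.
\bibitem{liang} T.~Liang, A.~Rakhlin, K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
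\bibitem{maurer} A.~Maurer, M.~Pontil, B.~Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 2016.
\bibitem{meir} R.~Meir, T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 2003.
\bibitem{munn} M.~Munn, B.~Dherin, J.~Gonzalvo. A margin-based multiclass generalization bound via geometric complexity. arXiv:2405.18590.
\bibitem{caml} H.~Nilforoshan, M.~Moor, Y.~Roohani, Y.~Chen, A.~\v{S}urina, M.~Yasunaga, S.~Oblak, J.~Leskovec. Zero-shot causal learning. \emph{NeurIPS}, 2023. arXiv:2301.12292.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{yan} S.~Yan, F.~Yao, H.~Zhou. Deep regression for repeated measurements. arXiv:2302.13908.
\end{thebibliography}

\appendix
\section{Offset complexity and proof of Theorem~\ref{thm:main}}
\label{app:upper}

\subsection{Problem setup and tools}
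All three fits of Section~\ref{sec:method} are instances of the following \emph{block model}. There are $k$ independent blocks, not necessarily identically distributed. Block $j$ has a task variable $u_j$ and $m$ pairs $(x_{ji},y_{ji})$. The pairs are independent given $u_j$, each $x_{ji}$ has law $P_X$ given $u_j$, and $|y_{ji}|\le B_0$ with $B_0\ge1$. Let $P_N$ average over the $N=km$ points $(u_j,x_{ji},y_{ji})$. Put $P=\E P_N$ and
\[
\mu_j(u,x)=\frac1m\sum_i\E[y_{ji}\mid u_j=u,\ x_{ji}=x].
\]
Let $\GG$ be a countable class of functions of $(u,x)$ with values in $[-\alpha,\alpha]$, where $\alpha\le1$. Fix $g^*\in\GG$, write $\Delta=g-g^*$, and define
\[
\Lambda(b)=\E\sup_{g\in\GG}\Big\{\frac b{N}\sum_{j,i}\sigma_{ji}\Delta(u_j,x_{ji})-P\Delta^2\Big\},\qquad
V=\frac\alpha k\sum_j\E\big(|\mu_j(u_j,x_{j1})|-\alpha\big)_+ .
\]
Since $\Delta=0$ is allowed, $\Lambda$ is nonnegative and nondecreasing.

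Besides Bernstein's inequality and the bounded differences inequality, we use three published results.

\emph{Contraction}~\cite[Lemma 5]{meir}. If $|\varphi_i(\theta)-\varphi_i(\theta')|\le|\psi_i(\theta)-\psi_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $\chi$,
\[
\E\sup_\theta\Big\{\chi(\theta)+\sum_i\sigma_i\varphi_i(\theta)\Big\}\le\E\sup_\theta\Big\{\chi(\theta)+\sum_i\sigma_i\psi_i(\theta)\Big\}.
\]

\emph{Talagrand's inequality}, in the form of~\cite[Theorem 1.1]{kleinrio}. Consider a countable family of sums $\sum_js_j(X_j)$, where the $X_j$ are independent and the summands are centered and bounded by $b_0$. Suppose each sum has variance at most $v_0$, and let $Y$ be their supremum. Then $Y\le2\E Y+K(\sqrt{v_0t}+b_0t)$ with probability at least $1-e^{-t}$.

\emph{Self-bounding functions}~\cite[Theorem 6.12]{blm}. Let $S\ge0$ be a function of independent variables, and let $S_l$ not depend on the $l$-th variable. If $0\le S-S_l\le1$ and $\sum_l(S-S_l)\le S$, then $\E e^{S}\le e^{(e-1)\E S}$. In particular, $S\le2\E S+t$ with probability at least $1-e^{-t}$.

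\subsection{An oracle inequality for the block model}
\begin{lemma}\label{lem:block}
For $t\ge1$, with probability at least $1-e^{-t}$, the Q-aggregate $\hat g$ of $\GG$ satisfies
\[
P(\hat g-y)^2+\tfrac14P(\hat g-g^*)^2\le P(g^*-y)^2+K\Big[\Lambda\big(K(B_0+\alpha\sqrt m)\big)+V+\frac{B_0^2t}k\Big].
\]
\end{lemma}

\begin{proof}
For $g,g'\in\GG$ put $\Delta'=g'-g^*$ and
\[
\ell=(\Delta+\Delta')(g^*-y)+\Delta\Delta'+\tfrac14(\Delta^2+\Delta'^2),\qquad v=P\Delta^2+P\Delta'^2 .
\]
Suprema in this proof are over pairs $(g,g')$.

\emph{Step 1: reduction to pairs.} Let $\hat\theta$ be the fitted weights, and put $\hat\Delta=\hat g-g^*$,
\[
A_1=2P_N\hat\Delta(g^*-y)+\tfrac12\sum_g\hat\theta(g)P_N\Delta^2,\qquad A_2=P_N\hat\Delta^2\le4 .
\]
At the weights $(1-\lambda)\hat\theta+\lambda\delta_{g^*}$, the criterion $Q$ equals $Q(\delta_{g^*})+(1-\lambda)A_1+(1-\lambda)^2A_2/2$. Comparing $\lambda=0$ with $\lambda=1/N$ gives $A_1+A_2\le3/N$.

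Let $\hat\ell$ and $\hat v$ be the averages of $\ell$ and $v$ under $\hat\theta\otimes\hat\theta$. Then
\[
P_N\hat\ell=A_1+A_2,\qquad P\hat\ell=P(\hat g-y)^2-P(g^*-y)^2+\hat v/4,\qquad \hat v\ge2P\hat\Delta^2 .
\]
Hence, on the event
\begin{equation}\label{eq:event}
(P-P_N)\ell\le(v+r)/8\quad\text{for all }g,g',
\end{equation}
we have $P(\hat g-y)^2+\frac14P\hat\Delta^2\le P(g^*-y)^2+r/8+3/N$.

\emph{Step 2: concentration.} We have $|\ell|\le4B_0(|\Delta|+|\Delta'|)$, so $|\ell|\le16B_0$ and $P\ell^2\le32B_0^2v$. For $r>0$ define
\[
\Gamma=\E\sup\{(P-P_N)\ell-v/64\}\ge0,\qquad Y=\sup\frac r{r+v}(P-P_N)\ell .
\]
For every real $z$ we have $zr/(r+v)\le(z-v/64)_++r/64$, and so $\E Y\le\Gamma+r/64$.

Each variable in the supremum $Y$ is a sum over the $k$ blocks, with summands bounded by $32B_0/k$. By Jensen's inequality within each block, its variance is at most
\[
\frac{32B_0^2vr^2}{k(r+v)^2}\le\frac{8B_0^2r}k .
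\]
Talagrand's inequality gives, with probability at least $1-e^{-t}$,
\[
Y\le2\Gamma+\frac r{32}+K\Big(B_0\sqrt{\frac{rt}k}+\frac{B_0t}k\Big)\le2\Gamma+\frac r{16}+\frac{KB_0^2t}k .
\]
Thus $Y\le r/8$, which is~\eqref{eq:event}, for $r=K(\Gamma+B_0^2t/k)$. It remains to bound $\Gamma$.

\emph{Step 3: contraction.} Let $\ell^q$ denote $\ell$ with $g^*-y$ replaced by multipliers $q_{ji}$ that do not depend on the signs. Suppose $|q_{ji}|\le q_0$ and $q_0\ge\alpha$. We claim that, for $\lambda>0$,
\begin{equation}\label{eq:contract}
\E\sup\Big\{\frac\lambda N\sum_{j,i}\sigma_{ji}\ell^q(u_j,x_{ji})-\frac v{128}\Big\}\le\Lambda(1280\lambda q_0).
\end{equation}
Write
\[
\ell^q=\big[q(\Delta+\Delta')+\tfrac12(\Delta+\Delta')^2\big]-\tfrac14\Delta^2-\tfrac14\Delta'^2 .
\]
On their ranges, the three terms are $5q_0$-Lipschitz functions of $\Delta+\Delta'$, of $\Delta$ and of $\Delta'$. Give them the offsets $v/256$, $P\Delta^2/256$ and $P\Delta'^2/256$, and apply contraction to each. After splitting $\Delta+\Delta'$, we have four suprema, each with mean $\Lambda(1280\lambda q_0)/256$. This proves~\eqref{eq:contract}.

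\emph{Step 4: fluctuation within tasks.} Let $P_U=\E[P_N\mid u_1,\dots,u_k]$. Given the task variables, all $N$ points are independent, so we may symmetrize with one sign per point. Using~\eqref{eq:contract} with $\lambda=2$ and $q_0=2B_0$,
\[
\E\sup\{(P_U-P_N)\ell-v/128\}\le\Lambda(KB_0).
\]

\emph{Step 5: fluctuation between tasks.} Since $\ell$ is affine in $y$, the quantity $P_U\ell$ is obtained by replacing $y$ with $\mu_j$, integrating over $x$ and averaging over $j$. Let $\ell^\circ_j(u,x)$ be $\ell$ with $y$ replaced by $\clip_\alpha\mu_j(u,x)$. This clipping changes the integrand by at most $4\alpha(|\mu_j|-\alpha)_+$. Symmetrizing with one sign per block,
\begin{equation}\label{eq:between}
\E\sup\{(P-P_U)\ell-v/128\}\le8V+\E\sup\Big\{\frac2k\sum_j\sigma_j\E_x\ell_j^\circ(u_j,x)-\frac v{128}\Big\}.
\end{equation}
We now return to one sign per point. Put $S_j=\sum_i\sigma_{ji}$. H\"older's inequality gives
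\[
s_m:=\E|S_j|\ge(\E S_j^2)^{3/2}/(\E S_j^4)^{1/2}\ge\sqrt{m/3}.
\]
The variables $S_j$ have the law of $\sigma_j|S_j|$, with independent signs $\sigma_j$. Apply Jensen's inequality first in the $x_{ji}$ and then in the $|S_j|$:
\begin{align*}
\E\sup\Big\{\frac2{ks_m}\sum_{j,i}\sigma_{ji}\ell_j^\circ(u_j,x_{ji})-\frac v{128}\Big\}
&\ge\E\sup\Big\{\frac2{ks_m}\sum_jS_j\E_x\ell_j^\circ(u_j,x)-\frac v{128}\Big\}\\
&\ge\E\sup\Big\{\frac2k\sum_j\sigma_j\E_x\ell_j^\circ(u_j,x)-\frac v{128}\Big\}.
\end{align*}
The multipliers $g^*-\clip_\alpha\mu_j$ are bounded by $2\alpha$. So~\eqref{eq:contract}, with $\lambda=2m/s_m\le2\sqrt{3m}$, bounds~\eqref{eq:between} by $8V+\Lambda(K\alpha\sqrt m)$. Adding Step 4 gives $\Gamma\le2\Lambda(K(B_0+\alpha\sqrt m))+8V$.
\end{proof}

\begin{lemma}\label{lem:offset}
In the block model, $\Lambda(b)\le\frac bN\E\sup_g\sum_{j,i}\sigma_{ji}g(u_j,x_{ji})$. If $\GG$ is finite and $b\ge\alpha\sqrt m$, then also $\Lambda(b)\le2b^2\log|\GG|/N$.
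\end{lemma}

\begin{proof}
For the first bound, drop the offset; the term in $g^*$ has mean zero. For the second, let $\lambda=N/(2b^2)$, fix $g$, and put
\[
X=\frac bN\sum_{j,i}\sigma_{ji}\Delta(u_j,x_{ji}),\qquad
\nu_j=\frac{\lambda^2b^2}{2N^2}\sum_i\Delta(u_j,x_{ji})^2\le\frac{m\alpha^2}{2b^2}\le\frac12 .
\]
Average over the signs, and use the independence of the blocks and $e^z\le1+2z$ on $[0,1]$:
\[
\E e^{\lambda X}\le\prod_j\E e^{\nu_j}\le\exp\Big(2\sum_j\E\nu_j\Big)=e^{\lambda P\Delta^2/2}.
\]
Hence $e^{\lambda\Lambda(b)}\le\sum_g\E e^{\lambda(X-P\Delta^2)}\le|\GG|$.
\end{proof}

\subsection{Proof of the main theorem}
Fix $a\in\A$ attaining the minimum in the version of the bound being proved. Fix $f^*\in\ff$ with $L(f^*)\le\inf_\ff L+1/n$, and put $t=\log(7/\delta)$. We use seven events, each of probability at least $1-e^{-t}$.

We have $k\ge n/8$. Averaging out the signs of $n-k$ tasks gives $kR_{km}(\ff)\le nR_{nm}(\ff)$, so $R_{km}(\ff)\le8R$. Write
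\[
\mathfrak C(a)=(B+a\sqrt m)R,\quad\text{or}\quad\mathfrak C(a)=(B+a\sqrt m)^2\frac{\log|\ff|}{nm}\ \text{ in the finite version.}
\]
Norms of functions of $(w,w',x)$ are taken in $L^2(P_W\otimes P_W\otimes P_X)$. Thus $\|\partial\varphi\|^2=2\|\varphi-\bar\varphi\|^2$.

\paragraph{Step 1: the contrast.} Put $D=\partial\tau$, $U^*=\partial f^*$, $U_\alpha=\clip_\alpha U^*$ and $\hat U=\hat U_a$. The paired data form a block model with $k$ blocks of $2m$ points, $B_0=2B$ and $\mu_j=D$. In it, $P(g-y)^2$ equals $\|g-D\|^2$ plus a constant.

By contraction, clipping does not increase the Rademacher average. The signed sum of $\partial f$ splits into four sums, according to which intervention of a pair is evaluated and which task supplied the features. Each has expected supremum $kmR_{km}(\ff)$, because features are independent of interventions. So the Rademacher average in Lemma~\ref{lem:offset} is at most $2R_{km}(\ff)$. The class also has at most $|\ff|$ elements. With $d=(|D|-\alpha)_+$, Lemmas~\ref{lem:block} and~\ref{lem:offset} give
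\begin{equation}\label{eq:c1}
\|\hat U-D\|^2+\tfrac14\|\hat U-U_\alpha\|^2\le\|U_\alpha-D\|^2+K\big[\mathfrak C(a)+\alpha\E d+B^2t/n\big].
\end{equation}

Let $r=U^*-U_\alpha$. Where $r\ne0$ we have $U_\alpha=\alpha\operatorname{sign}r$. Hence, pointwise,
\[
(U_\alpha-D)^2-(U^*-D)^2=-r^2+2r(D-U_\alpha)\le-r^2+2|r|d .
\]
Also $\frac18\|\hat U-U^*\|^2\le\frac14\|\hat U-U_\alpha\|^2+\frac14\|r\|^2$. Inserting both facts into~\eqref{eq:c1},
\begin{equation}\label{eq:c2}
\|\hat U-D\|^2+\tfrac18\|\hat U-U^*\|^2\le\|U^*-D\|^2+\mathrm{err}_1,
\end{equation}
where
\[
\mathrm{err}_1=2\|r\|\|d\|-\tfrac12\|r\|^2+K\big[\mathfrak C(a)+\alpha\E d+B^2t/n\big].
\]
The first two terms sum to at most $2\|d\|^2$. If $\alpha=1$, then $d=0$. Otherwise $\alpha=4a$, and both $d^2$ and $\alpha d$ are at most $(|D|-2a)_+^2$. Since $D=Z(w,x)-Z(w',x)$, the mean of this square is at most $4T(a)$. Therefore
\begin{equation}\label{eq:err1}
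\mathrm{err}_1\le K\big[\mathfrak C(a)+T(a)+B^2t/n\big].
\end{equation}
If $a=0$, then $\alpha\E d=0$ and $2\|r\|\|d\|=4\|f^*-\bar f^*\|\,\|Z\|\le2\|f^*-\bar f^*\|$. So $T(0)$ in~\eqref{eq:err1} may be replaced by $\sup_f\|f-\bar f\|$.

\paragraph{Step 2: the main effect.} Condition on the anchors. The second group is then a block model with $km$ blocks of one point each, $\alpha=1$ and $V=0$. For $g=g(x)$, the risk $P(g-y)^2$ equals $\|g-\tilde\tau\|^2$ plus a constant, where $\tilde\tau=\frac1k\sum_l\tau(w'_l,\cdot)$.

To bound the Rademacher average of $\{\tilde f\}$, write $\tilde f(x_{li})=\frac1k\sum_{s=1}^kf(w'_{l+s},x_{li})$, with indices modulo $k$. Move the average over $s$ outside the supremum. The pairs $(\sigma_{li},x_{li})$ are i.i.d., so every shift contributes the same amount. The Rademacher average is therefore at most $S/k$, where
\[
S=\E_{\sigma,x}\sup_f\sum_{l=1}^k\frac1m\sum_i\sigma_{li}f(w'_l,x_{li}),\qquad\E S=kR_{km}(\ff).
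\]
Let $S_l$ omit the $l$-th summand. Jensen's inequality gives $S\ge S_l$ and $S\ge0$. Each summand is at most $1$, so $S-S_l\le1$. Evaluating the suprema in all the $S_l$ at a near-maximizer for $S$ gives $\sum_l(S-S_l)\le S$. Thus $S$ is self-bounding, and $S/k\le2R_{km}(\ff)+t/k$ with probability at least $1-e^{-t}$.

Put $q=\hat\phi-\tilde f^*$. Lemmas~\ref{lem:block} and~\ref{lem:offset} now give, in either version,
\begin{equation}\label{eq:m}
2\ip q{\tilde f^*-\tilde\tau}+\|q\|^2\le\mathrm{err}_2-\tfrac14\|q\|^2,\qquad\mathrm{err}_2=K\big[\mathfrak C(0)+B^2t/n\big].
\end{equation}

\paragraph{Step 3: combining the two.} Condition on the first group. The function $H=\hat U-U^*$ is antisymmetric in $(w,w')$ and bounded by $2$. Define
\[
h(w,x)=\int H(w,w',x)\,dP_W(w'),\qquad
\eta=\frac1k\sum_lH(\cdot,w'_l,\cdot)-h,\qquad
\eta'=(\bar f^*-\bar\tau)-(\tilde f^*-\tilde\tau).
\]
Since $f^*=\tilde f^*+\frac1k\sum_lU^*(\cdot,w'_l,\cdot)$, the function~\eqref{eq:combine} equals $f^*+h+\eta+q$. Projection onto $[0,1]$ does not increase $L$. Hence $L(\hat f_a)-L(f^*)\le\mathrm I+\mathrm{II}+\mathrm{III}+\|\eta\|^2$, where
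\begin{align*}
\mathrm I&=2\ip h{f^*-\tau}+\|h\|^2,\\
\mathrm{II}&=2\ip\eta{f^*+h-\tau},\\
\mathrm{III}&=2\ip q{f^*+h+\eta-\tau}+\|q\|^2 .
\end{align*}

Antisymmetry gives $\ip H{\partial\varphi}=2\ip h\varphi$ for every $\varphi(w,x)$. Taking $\varphi=h$ and using $\|\partial h\|\le\sqrt2\|h\|$ gives $2\|h\|^2\le\|H\|^2$. Taking $\varphi=f^*-\tau$ and using~\eqref{eq:c2},
\[
\mathrm I\le\ip H{U^*-D}+\tfrac12\|H\|^2=\tfrac12\big(\|\hat U-D\|^2-\|U^*-D\|^2\big)\le\tfrac12\mathrm{err}_1-\tfrac1{16}\|H\|^2 .
\]

The function $f^*+h-\tau$ is bounded by $3$ and does not depend on the anchors. So $\mathrm{II}$ is an average of $k$ i.i.d.\ centered variables, bounded by $24$, with variance at most $36\|H\|^2$. Bernstein's inequality gives
\[
\mathrm{II}\le K\big(\|H\|\sqrt{t/k}+t/k\big)\le\tfrac1{16}\|H\|^2+Kt/k .
\]

Both $\eta$ and $\eta'$ are averages of $k$ i.i.d.\ centered, bounded elements of a Hilbert space. Their norms have mean at most $K/\sqrt k$. The bounded differences inequality then gives $\|\eta\|^2+\|\eta'\|^2\le Kt/k$.

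Finally, $q$ depends only on $x$. So $\ip qh=\frac12\ip H{\partial q}=0$ and $\ip q{f^*-\tau}=\ip q{\tilde f^*-\tilde\tau+\eta'}$. By~\eqref{eq:m},
\[
\mathrm{III}\le\mathrm{err}_2-\tfrac14\|q\|^2+2\|q\|\,\|\eta+\eta'\|\le\mathrm{err}_2+4\|\eta+\eta'\|^2 .
\]
The terms in $\|H\|^2$ cancel in the sum, and we obtain
\[
L(\hat f_a)-L(f^*)\le\tfrac12\mathrm{err}_1+\mathrm{err}_2+Kt/n .
\]

\paragraph{Step 4: choosing the amplitude.} Condition on the first two groups. The third group is a block model with $\alpha=1$, $V=0$ and a class of at most $|\A|$ functions. Lemmas~\ref{lem:block} and~\ref{lem:offset} with $g^*=\hat f_a$ give
\[
L(\hat f)\le L(\hat f_a)+K\frac{(B+\sqrt m)^2\log|\A|}{km}+K\frac{B^2t}k\le L(\hat f_a)+K\frac{B^2\log(|\A|/\delta)}n .
\]
Together with Step 3,~\eqref{eq:err1} and~\eqref{eq:m}, this proves the theorem. \qed

\subsection{Bounds under a Poincar\'e inequality}
We prove Corollary~\ref{cor:poincare}. Since $T(1)=0$, the choice $a=1$ gives $\rho$, or $p$, in every row.

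For $a=0$, apply Assumption~\ref{as:P} at each fixed $x$ and integrate over $x$. In row (i) this gives $\sup_f\|f-\bar f\|\le\sqrt\kappa$. In rows (ii) and (iii) it gives $T(0)=\|Z\|^2\le\kappa$.

A Poincar\'e inequality implies that every $\beta$-Lipschitz function deviates from its mean by more than $z$ with probability at most $K\exp(-z/(K\beta\sqrt C))$~\cite[Section 4.4]{bgl}. In row (iii), integrating this tail gives
\[
T(a)\le K\kappa\exp\big(-a/(K\sqrt\kappa)\big).
\]
Take $a=K\sqrt\kappa\log(e+\sqrt\kappa/\rho)$, so that $T(a)\le K\sqrt\kappa\,\rho$. In the finite version take $a=K\sqrt\kappa\log(e+1/p)$, so that $T(a)\le K\kappa p$. If the chosen value exceeds $1$, use $a=1$ instead. Rounding up to $\A_m$ finishes the proof. \qed

\section{Extended related work}
\label{app:related}
\textbf{Aggregation and localization.} Q-aggregation is taken from~\cite{dai,lecue}. Lan and Syrgkanis~\cite{lan} use it to select among models of a treatment effect. Offset complexities are due to Liang, Rakhlin and Sridharan~\cite{liang}, and~\cite{kanade} gives exponential tail bounds in terms of them. The reweighting in Step 2 of Lemma~\ref{lem:block} follows~\cite{bbm}. Steps 1--4 of that lemma adapt these known arguments. Step 5, which converts the between-task fluctuation into an added noise level $\alpha\sqrt m$, is specific to our problem.

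\textbf{Differencing and cluster sampling.} Removing a common component by differencing pairs is a classical device in econometrics~\cite{honore}. Kaddour et al.~\cite{kaddour} separate a main effect from a treatment-dependent part for structured treatments. The factor $(B+a\sqrt m)^2$ plays the role of Kish's design effect~\cite{kish}. The idea of controlling between-intervention variance by a Poincar\'e inequality comes from~\cite{caml}. Our lower bounds use the standard no-free-lunch argument of flipping unobserved signs, applied to a construction that makes the functions Lipschitz.

\section{Proofs of the lower bounds}
\label{app:lower}

\subsection{A Lipschitz family with hidden signs}
Let $w\in\mathbb R^J$, $J\ge2$, have independent coordinates with density $\frac12e^{-|z|}$. This law satisfies Assumption~\ref{as:P} with $C=4$~\cite[Lemma 4.1]{ledoux}, and it is one of the examples in~\cite{caml}.

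Let $I(w)$ be the index of the largest $|w_l|$. Let $G(w)$ be the gap between the largest and the second largest $|w_l|$. The index $I$ is uniform, and $G$ is standard exponential by memorylessness. The variables $I$, $G$ and $\operatorname{sign}w_I$ are independent. For $s\in\{\pm1\}^J$ and $\varphi:[0,\infty)\to[0,\frac12]$, put
\[
h_{s,\varphi}(w)=\tfrac12+s_I\operatorname{sign}(w_I)\,\varphi(G).
\]
Then $\E h_{s,\varphi}=\frac12$. If $\varphi$ is Lipschitz with $\varphi(0)=0$, then $h_{s,\varphi}$ is continuous where the index $I$ changes. It is then Lipschitz on $\mathbb R^J$, with $\|\nabla h_{s,\varphi}\|_2^2=2\varphi'(G)^2$ almost everywhere.

Given $0\le\gamma\le\zeta\le\frac12$, let the effects be $\tau_s=h_{s,\zeta}$ and let $\ff=\{h_{s,\gamma}\}_s$. These functions ignore $x$, and $|Z|=\zeta(G)$. We write $\E\gamma$ for $\E\gamma(G)$, and similarly for other functions of $G$.

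\begin{lemma}\label{lem:flip}
We have $\sqrt m\,R_{nm}(\ff)\le\E\gamma$. Let $s$ be uniform and let $N_+=\#\{j:\zeta(G(w^{(j)}))>0\}$. For every estimator $\check f$, conditionally on the interventions, with probability at least $1/2$,
\[
\mathcal E(\check f)\ge\E(2\gamma\zeta-\gamma^2)-\frac{N_+}J\,\E\zeta^2 .
\]
\end{lemma}

\begin{proof}
The signed sum of $f-\frac12$ is at most $\sum_j|\sum_i\sigma_{ji}|\,\gamma(G(w^{(j)}))$. Its mean is at most $n\sqrt m\,\E\gamma$, which gives the first claim.

Fix the interventions, the features and the randomness of the estimator. The labels depend on $s$ only through a fixed set of at most $N_+$ coordinates. Let $s'$ be $s$ with all other coordinates flipped. The map $s\mapsto s'$ is an involution that preserves the data, and
\[
\|\tau_s-\tau_{s'}\|^2\ge4(1-N_+/J)\,\E\zeta^2 .
\]
By the triangle inequality, $L(\check f)\ge(1-N_+/J)\E\zeta^2$ under at least one of $s$ and $s'$. Under both, $\inf_\ff L\le\E(\zeta-\gamma)^2$.
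\end{proof}

Since $N_+\le n$, a large enough $J$ gives a family that forces $\E(2\gamma\zeta-\gamma^2)\ge\E\gamma\zeta$ with probability $1/2$. Here and below, a probability bound averaged over $s$ implies the same bound for some fixed $s$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{(a)} Choose $\zeta$, by a quantile transform, so that $\zeta(G)$ has the prescribed law. Let $\gamma=(\zeta-a)_+$. Take $a=0$ if $\E\zeta\le\rho$, and otherwise choose $a$ so that $\E\gamma=\rho$. Then $R_{nm}(\ff)\le R$ and
\[
\E(2\gamma\zeta-\gamma^2)=\E\gamma^2+2a\E\gamma\ge T(a)+a\rho .
\]

\paragraph{(b)} For $q\in(0,1]$ define the ramp $r_q(g)=\min\{(g-\log(1/q))_+,1\}$. It is positive with probability $q$ and equals $1$ with probability $q/e$. Take $\gamma=Ar_q$ with $A\le\frac12$. Then
\[
\sqrt m\,R_{nm}(\ff)\le Aq,\qquad C\,\E\|\nabla h_{s,\gamma}\|_2^2\le8A^2q,\qquad C\operatorname{Lip}(h_{s,\gamma})^2\le8A^2 .
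\]
Each choice below has $Aq\le\rho$ and $8A^2q\le\kappa$.
\begin{itemize}
\item Row (i). Take $q=1$, $A=\min\{\rho,\sqrt{\kappa/8}\}$ and $\zeta=r_1/2$. Then $\E\gamma\zeta\ge A/(2e)$.
\item Row (ii). Take $A=\frac12$, $q=\min\{\rho,\kappa/2\}$ and $\zeta=\gamma$. Then $\E\gamma\zeta\ge q/(4e)$.
\item Row (iii). Take $A=\sqrt{\kappa/8}$, $q=\min\{1,\rho/A\}$ and $\zeta(g)=\min\{Ag,\frac12\}$. Then $\gamma\le\zeta$ and $C\operatorname{Lip}(\tau_s)^2\le\kappa$. Restricting to the event $r_q(G)=1$,
\[
\E\gamma\zeta\ge e^{-1}\min\{A,\rho\}\,\min\{A\log(e/q),\tfrac12\}.
\]
If $\rho\ge A$, this is at least $c\kappa$. Otherwise it is at least $c\min\{\rho,\sqrt\kappa\,\rho\log(e+\sqrt\kappa/\rho)\}$.
\end{itemize}
In each row, $\E\gamma\zeta\ge c\omega$.

\paragraph{(c)} Let $P_X$ be uniform on $[0,1]$, and divide $[0,R]$ into $2nm$ equal cells. Let $\ff$ consist of the functions of $x$ that equal $0$ or $1$ on each cell and $\frac12$ elsewhere. Then $R_{nm}(\ff)\le R/2$. Draw $\tau$ uniformly from $\ff$. At least half the cells contain no sample. Flipping their values preserves the data and changes $\tau$ by at least $R/2$ in squared norm. As in Lemma~\ref{lem:flip}, the excess loss is at least $R/8$ with probability $1/2$.

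\paragraph{(d)} Let $\eta^2=\log(1/\delta)/(32n)\le1/32$. Let $\ff$ consist of the two constants $\frac12\pm\eta$, so that $R_{nm}(\ff)\le(nm)^{-1/2}$. For $\theta\in\ff$, draw $s_1,\dots,s_J$ i.i.d.\ Bernoulli$(\theta)$, and set $\tau(w)=s_{I(w)}$.

The data reveal at most $n$ of the $s_l$. So the Kullback--Leibler divergence between the two laws of the data is at most $16n\eta^2=\frac12\log(1/\delta)$. By~\cite[Theorem 2.2]{tsybakov}, every test errs, under one of the two values of $\theta$, with probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta\ge2\delta$.

We may assume that the estimator $\check f$ takes values in $[0,1]$. Consider the test that selects the constant nearest to $\check f$. It shows that, for one value of $\theta$, we have $\|\check f-\theta\|\ge\eta$ with probability at least $2\delta$. Now
\[
\mathcal E(\check f)\ge L(\check f)-L(\theta)=\|\check f-\theta\|^2-2\sum_{l=1}^Jc_l(s_l-\theta),
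\]
where $c_l$ is the integral of $\check f-\theta$ over $\{I=l\}$, so that $|c_l|\le1/J$. The revealed coordinates contribute at most $n/J$ to the sum. Given the data and $\check f$, the rest of the sum is centered, with variance at most $1/J$. For large $J$, chosen independently of the estimator, the sum therefore exceeds $\eta^2/4$ with probability less than $\delta$. Hence $\mathcal E(\check f)\ge\eta^2/2$ with probability greater than $\delta$.

\paragraph{(e)} Take $J=\lfloor\log_2M\rfloor$, $q=\min\{1,J/(8n)\}$ and $\zeta=\gamma=Ar_q$. Then $\E N_+\le J/8$, so $N_+\le J/2$ with probability at least $3/4$. By Lemma~\ref{lem:flip}, the excess loss is at least $\frac12\E\zeta^2\ge A^2q/(2e)$ with probability at least $3/8$. Take $A^2=\min\{\frac14,\kappa/(8q)\}$ for row (ii), and $A^2=\kappa/8$ for row (iii). Since $q\ge c\min\{p,1\}$, both claims follow. \qed

\subsection{Proof of Proposition~\ref{prop:erm}}
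Use the same $P_W$ with $J\ge\max\{4n,64n/\kappa\}$, and let $\tau\equiv0$. Let $\ff$ consist of the constant $\frac12$ and the Lipschitz functions
\[
f_S(w)=1-\mathbf 1\{I(w)\in S\}\min\{8G(w),1\},\qquad S\subset\{1,\dots,J\},\quad|S|\le n .
\]
Then $C\,\E\|\nabla f_S\|_2^2\le4\cdot128\cdot(n/J)\Pr(G<\frac18)\le64n/J\le\kappa$. These functions ignore $x$, so $R_{nm}(\ff)\le m^{-1/2}$.

Let $S$ be the set of observed indices $I(w^{(j)})$. The training loss of $f_S$ is at most the fraction of tasks with $G<\frac18$. This fraction has mean at most $\frac18$, so it is below $\frac14$ with probability at least $1/2$. On that event the constant $\frac12$, whose training loss is $\frac14$, is not a minimizer. Every other member of $\ff$ has $L\ge1-n/J\ge\frac34$, whereas the constant has $L=\frac14$. \qed

\end{document}
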